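# The limit distribution of nonlinear shrinkage and confidence regions for a large-dimensional normal covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear shrinkage estimator of a covariance matrix is diagonal in the basis of sample eigenvectors. We find the limit distribution of its error in that basis. The data are normal, the dimension $p$ is comparable to the sample size $n$, and the population eigenvalues are bounded above and below and have nonvanishing dispersion. Given the sample eigenvalues, the entries of the error in the regular part of the spectrum behave like independent centered normal variables with explicit variances of order $1/n$. The approximation is uniform over all rectangles, in dimension of order $p^2$. For every such covariance matrix, it covers the analytical Ledoit–Wolf estimator in the bulk. If the whole spectrum is regular and $p/n$ stays below one, it covers all entries of a polynomial shrinkage estimator. We deduce data-driven tests and confidence boxes with asymptotically exact level. No other center gives these boxes a higher worst-case limiting coverage.

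**KEYWORDS** confidence region, eigenvector overlaps, large-dimensional asymptotics, nonlinear shrinkage, random matrix theory, Stein's method

## 1 | INTRODUCTION

Nonlinear shrinkage is a standard way to estimate a large covariance matrix $\Sigma$. It keeps the sample eigenvectors $u_i$ and replaces each sample eigenvalue $\lambda_i$ by an estimate of the oracle value $\tilde d_i=u_i^T\Sigma u_i$, the out-of-sample variance of the $i$th principal component. Ledoit and Péché (2011) found the deterministic curve $\delta$ that these values follow, and Ledoit and Wolf (2012, 2020) showed how to estimate it.

Bodnar, Parolya, and Veldman (2025) set out to use this estimator for inference. They whitened the data under the null hypothesis and found that $\delta$ is then constant on the support of the spectrum, so that the natural statistic degenerates. Their test therefore uses $\lambda/(\lambda+\varepsilon)$ in place of $\delta$. This leaves the underlying question open: what is the distribution of the error of nonlinear shrinkage, and can tests and confidence regions be built on it?

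Latimer and Robinson (2023), Ding, Li, and Yang (2024), and Lin and Pan (2024) proved local forms of the convergence of $\tilde d_i$ to $\delta$. Li, Li, and Wang (2026) derived the limit law of the Frobenius loss for a fixed deterministic shrinkage function. Bodnar, Derumigny, and Parolya (2026) developed higher-order shrinkage rules based on estimated oracle moments. For Wigner and deformed Wigner matrices, normal fluctuations are known for one eigenvector overlap or a fixed number of them (Cipolloni, Erdős, & Schröder, 2022; Cipolloni, Erdős, Henheik, & Kolupaiev, 2023; Benigni & Cipolloni, 2024). For a general population spectrum, we know of no limit law even for a single bulk value $\tilde d_i$.

For normal data with a bounded, dispersed population spectrum, we prove a joint central limit theorem (CLT) for all $u_i^T\Sigma u_j$ in the regular part of the spectrum, regular edges included. It holds conditionally on the sample eigenvalues, and its centering and variances can be estimated from them. The variances vanish when $\Sigma$ is a multiple of the identity, so the degeneracy found by Bodnar et al. (2025) is a consequence of whitening.

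The proof shows that, given the eigenvalues, rotations among a positive fraction of neighboring eigenvectors satisfy the same type of concentration inequality as Haar rotations. This is a rigorous form of the local invariance heuristic of Foini and Kurchan (2019). We then apply Stein's method with infinitesimal rotations, as in Chatterjee and Meckes (2008).

Section 2 gives the assumptions and the deterministic quantities. Section 3 states the results, and Section 4 summarizes them. Appendix A collects known tools, and Appendix B contains the proofs.

## 2 | PRELIMINARY RESULTS

Let $Y=\Sigma^{1/2}X$ be the $p\times n$ observation matrix and let $S=YY^T/n$. Fix $K>1$. We assume throughout:

- **(A1)** The ratio $p/n$ and the eigenvalues $\tau_1,\dots,\tau_p$ of $\Sigma$ lie in $[1/K,K]$. Moreover, $p^{-1}\sum_a(\tau_a-\bar\tau)^2\ge1/K$, where $\bar\tau=p^{-1}\operatorname{tr}\Sigma$.
- **(A2)** The entries of $X$ are independent standard normal variables.

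Write $S=U\Lambda U^T$, with $\lambda_1\ge\dots\ge\lambda_p$ and $U=(u_1,\dots,u_p)$. The signs of the $u_i$ and the basis of the null space are chosen uniformly at random. An event holds *with overwhelming probability* (w.o.p.) if, for every $D$, its probability is at least $1-n^{-D}$ for large $n$, uniformly over the matrices $\Sigma$ under consideration.

For $z\in\mathbb C^+$, let $\omega=\omega(z)$ be the unique solution in $\mathbb C^+$ of

$$z=\omega+\frac1n\sum_a\frac{\tau_a\omega}{\omega-\tau_a},\tag{1}$$

and put $\omega(\bar z)=\overline{\omega(z)}$. Then $g=-1/\omega$ is the companion Stieltjes transform. The function $\omega$ is bounded on bounded sets and extends continuously from $\mathbb C^+$ to $(0,\infty)$ (Silverstein & Choi, 1995).

The positive eigenvalues of $S$ have approximate density $n\rho$, where $\rho=\operatorname{Im}g/\pi$. Let $\mathcal S$ be the support of $\rho$. For positive $x,y\in\mathcal S$, define

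$$\delta(x)=\frac{|\omega(x)|^2}{x},\qquad \psi(x)=2\operatorname{Re}\omega(x)-x,\qquad v(x,y)=\delta(x)\delta(y)\frac{\psi(x)-\psi(y)}{x-y},\tag{2}$$

with $v(x,x)=\delta(x)^2\psi'(x)$. The function $\delta$ is the Ledoit–Péché shrinkage function. Taking imaginary parts in (1), before and after division by $\omega$, gives

$$\frac1n\sum_a\frac{\tau_a^2}{|\tau_a-\omega|^2}=1,\qquad \frac1n\sum_a\frac{\tau_a}{|\tau_a-\omega|^2}=\frac1\delta\qquad\text{on }\mathcal S.\tag{3}$$

In particular, $\delta\in[1/K,K]$. Let $\langle\cdot\rangle$ denote the average over $a$ whose weights are the terms of the first sum, and put $\zeta=\langle(\tau-\omega)^{-1}\rangle$.

We call $x\in\mathcal S$ **$\kappa$-regular** if

$$x\ge\kappa,\qquad \min_a|\tau_a-\omega(x)|\ge\kappa,\qquad |\zeta(x)|\ge\kappa .$$

The set of these points is $\mathcal R_\kappa$. Like the conditions of Knowles and Yin (2017), this definition admits square-root edges and excludes outliers and cusps. Two cases illustrate it.

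1. Every $x$ with $\operatorname{Im}\omega(x)\ge\kappa$ is $\kappa'$-regular for some $\kappa'=\kappa'(K,\kappa)$. Since $\rho\le C\min(\operatorname{Im}\omega/x,\,x^{-1/2})$, the remaining points have $\rho$-mass $O(\kappa\log(1/\kappa))$.
2. Suppose that $|p/n-1|\ge1/K$, that the $\tau_a$ lie in a fixed interval, and that their distribution converges to a law with density bounded below on that interval. By (3), $\omega(x)$ stays away from the interval. Hence all of $\mathcal S$ is regular for a fixed $\kappa$ and large $n$. An example is the autoregressive matrix $(\Delta^{|i-j|})$ with fixed $0<|\Delta|<1$.

By Lemma 4, $\delta$ and $\psi$ continue analytically from $\mathcal S$ across regular edges. For an eigenvalue just outside $\mathcal S$, the symbols $\delta$, $\psi$ and $v$ refer to these continuations.

## 3 | CLT FOR THE ERROR OF NONLINEAR SHRINKAGE

Let $I_\kappa=\{i:\operatorname{dist}(\lambda_i,\mathcal R_\kappa)\le1/\log n\}$. For $i\le j$ in $I_\kappa$, put

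$$T_{ij}=\frac{u_i^T\Sigma u_j-\delta(\lambda_i)\mathbb 1_{i=j}}{\sigma_{ij}},\qquad \sigma_{ij}^2=\frac{1+\mathbb 1_{i=j}}{n}\,v(\lambda_i,\lambda_j).$$

A rectangle is a product of intervals, and $Z$ denotes a standard normal vector of the appropriate dimension.

**Theorem 1.** *Assume (A1) and (A2), and fix $\kappa>0$. There is an absolute constant $\nu>0$ such that, w.o.p.,*

$$\sup_{R\ \mathrm{rectangle}}\big|\mathbb P(T\in R\mid\Lambda)-\mathbb P(Z\in R)\big|\le n^{-\nu}.\tag{4}$$

For inference, $\delta$ and $\psi$ must be estimated. Let $g_n(z)=n^{-1}\operatorname{tr}(Y^TY/n-z)^{-1}$, $\omega_n=-1/g_n$ and $h=n^{-1/3}$. We consider two constructions.

**(a) Analytical shrinkage.** With $k(\xi)=3(1-\xi^2/5)/(4\sqrt5)$, put

$$\hat g(x)=\lim_{\eta\downarrow0}\int_{-\sqrt5}^{\sqrt5}\frac{k(\xi)}{1+h\xi}\,g_n\Big(\frac{x+\mathrm i\eta}{1+h\xi}\Big)d\xi,\qquad \hat\delta=\frac1{x|\hat g|^2},\qquad \hat\psi=-2\operatorname{Re}\frac1{\hat g}-x.\tag{5}$$

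This $\hat\delta$ is the estimator of Ledoit and Wolf (2020), with their kernel and bandwidth. We use the indices
$$\hat I=\{i:\lambda_i>0,\ \operatorname{Im}\omega_n(\lambda_i+\mathrm i/\log n)\ge\kappa\}.$$

**(b) Polynomial shrinkage.** Let $L=\lceil\log^2n\rceil$. For $j=1,2$, let $P_j$ be the polynomial of degree at most $L$ such that

$$\frac1n\sum_{\lambda_i>0}f(\lambda_i)P_j(\lambda_i)=-\sum_{x>0:\,g_n(x)=0}\operatorname*{Res}_{z=x}\frac{f(z)\,\omega_n(z)^j}{z}\tag{6}$$

for all polynomials $f$ of degree at most $L$. Put $\hat\delta=P_1$, $\hat\psi=P_2/P_1-x$ and $\hat I=\{i:\lambda_i>0\}$. This is a moment-matching rule in the spirit of Bodnar et al. (2026), with growing degree and with residues as in Mestre (2008).

In both cases, let $\hat\Sigma$ have eigenvectors $u_i$ and eigenvalues $\hat\delta(\lambda_i)$ for $i\in\hat I$. Its other eigenvalues are arbitrary. For $i\le j$ in $\hat I$, put

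$$\hat T_{ij}=\frac{u_i^T(\Sigma-\hat\Sigma)u_j}{\hat\sigma_{ij}},\qquad \hat\sigma_{ij}^2=\frac{1+\mathbb 1_{i=j}}n\,\hat\delta(\lambda_i)\hat\delta(\lambda_j)\frac{\hat\psi(\lambda_i+h)-\hat\psi(\lambda_j-h)}{\lambda_i-\lambda_j+2h}.$$

**Theorem 2.** *Assume (A1) and (A2), and fix $\kappa>0$. In case (b), assume also that $\mathcal S=\mathcal R_\kappa$ and $|p/n-1|\ge1/K$. Then, w.o.p., $\hat T$ is well defined and satisfies (4).*

In case (b) with $p<n$, the vector $\hat T$ contains all $p(p+1)/2$ entries of the estimation error.

Now let $\mathcal P$ be a set of pairs $i\le j$ from $\hat I$, nonempty with probability tending to one. Because (4) is conditional, $\mathcal P$ may depend on $\Lambda$ in any way. Define $q$ by $\mathbb P(|Z_1|\le q)^{|\mathcal P|}=1-\alpha$, and let

$$\mathcal C=\big\{\Sigma_0:\ |u_i^T(\Sigma_0-\hat\Sigma)u_j|\le q\,\hat\sigma_{ij}\ \text{ for all }(i,j)\in\mathcal P\big\}.$$

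Applying Theorem 2 to the corresponding rectangle gives the following.

**Corollary 1.** *Under the assumptions of Theorem 2, $\mathbb P(\Sigma\in\mathcal C)\to1-\alpha$. Hence, for $\Sigma_0$ satisfying those assumptions, the test that rejects $H_0:\Sigma=\Sigma_0$ when $\Sigma_0\notin\mathcal C$ has asymptotic level $\alpha$.*

The diagonal pairs give simultaneous intervals $\hat\delta(\lambda_i)\pm q\hat\sigma_{ii}$ for the out-of-sample variances $\tilde d_i$. The next result shows that knowledge of the population eigenvalues would not lead to better centers.

**Theorem 3.** *Under the assumptions of Theorem 2, the following hold.*

*(i) Replace $\hat\Sigma$ in $\mathcal C$ by any function of $Y$ and $\tau_1,\dots,\tau_p$. The infimum of the coverage probability over the matrices $O\Sigma O^T$, with $O$ orthogonal, is at most $1-\alpha+o(1)$.*

*(ii) Let $V_n=2n^{-1}\sum_{i\in\hat I}v(\lambda_i,\lambda_i)$. For any functions $d_i$ of $\Lambda$ and $\Sigma$,*
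$$\sum_{i\in\hat I}\big(\hat\delta(\lambda_i)-\tilde d_i\big)^2=V_n+o_P(1),\qquad \sum_{i\in\hat I}(d_i-\tilde d_i)^2\ge V_n-o_P(1).$$

In case (b) with $p<n$, the first sum is the excess squared Frobenius loss of $\hat\Sigma$ over the finite-sample oracle. It therefore equals $2\int\delta^2\psi'\rho\,dx+o_P(1)$, and no rule based on the eigenvalues has a smaller constant.

## 4 | SUMMARY

For normal data under (A1), the error of nonlinear shrinkage on the regular part of the spectrum behaves, on rectangles, like a symmetric Gaussian matrix with the variance profile (2). This yields tests and optimally centered confidence boxes based on the shrinkage estimator itself.

The results do not cover non-normal data, outlying eigenvalues, cusps, or the null space of $S$. The exponent $\nu$ is not optimized, and we make no claim about the power of the test or its accuracy in small samples.

## REFERENCES

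Alt, J., Erdős, L., & Krüger, T. (2017). Local law for random Gram matrices. *Electronic Journal of Probability*, *22*(25).

Anderson, G. W., Guionnet, A., & Zeitouni, O. (2010). *An introduction to random matrices*. Cambridge University Press.

Auffinger, A., Ben Arous, G., & Černý, J. (2013). Random matrices and complexity of spin glasses. *Communications on Pure and Applied Mathematics*, *66*, 165–201.

Bandeira, A. S., Boedihardjo, M. T., & van Handel, R. (2023). Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, *234*, 419–487.

Benigni, L., & Cipolloni, G. (2024). Fluctuations of eigenvector overlaps and the Berry conjecture for Wigner matrices. *Electronic Journal of Probability*, *29*.

Bodnar, T., Derumigny, A., & Parolya, N. (2026). Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices. *arXiv:2612.04254*.

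Bodnar, T., Parolya, N., & Veldman, F. (2025). Nonlinear shrinkage test on a large-dimensional covariance matrix. *Statistica Neerlandica*, *79*(1), e12348.

Chatterjee, S., & Meckes, E. (2008). Multivariate normal approximation using exchangeable pairs. *ALEA*, *4*, 257–283.

Chen, L. S., Paul, D., Prentice, R. L., & Wang, P. (2011). A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. *Journal of the American Statistical Association*, *106*, 1345–1360.

Chernozhukov, V., Chetverikov, D., & Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *The Annals of Probability*, *45*, 2309–2352.

Cipolloni, G., Erdős, L., Henheik, J., & Kolupaiev, O. (2023). Gaussian fluctuations in the equipartition principle for Wigner matrices. *Forum of Mathematics, Sigma*, *11*, e74.

Cipolloni, G., Erdős, L., & Schröder, D. (2022). Normal fluctuation in quantum ergodicity for Wigner matrices. *The Annals of Probability*, *50*, 984–1012.

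Davidson, K. R., & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the geometry of Banach spaces* (Vol. 1, pp. 317–366). North-Holland.

Ding, X., Li, Y., & Yang, F. (2024). Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. *arXiv:2404.14751*.

Fang, X., & Koike, Y. (2021). High-dimensional central limit theorems by Stein's method. *The Annals of Applied Probability*, *31*, 1660–1686.

Foini, L., & Kurchan, J. (2019). Eigenstate thermalization hypothesis and out of time order correlators. *Physical Review E*, *99*, 042139.

Guionnet, A., & Maïda, M. (2005). A Fourier view on the R-transform and related asymptotics of spherical integrals. *Journal of Functional Analysis*, *222*, 435–490.

Knowles, A., & Yin, J. (2017). Anisotropic local laws for random matrices. *Probability Theory and Related Fields*, *169*, 257–352.

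Latimer, V., & Robinson, B. D. (2023). The local Ledoit–Péché law. *arXiv:2302.13708*.

Ledoit, O., & Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields*, *151*, 233–264.

Ledoit, O., & Wolf, M. (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. *The Annals of Statistics*, *40*, 1024–1060.

Ledoit, O., & Wolf, M. (2020). Analytical nonlinear shrinkage of large-dimensional covariance matrices. *The Annals of Statistics*, *48*, 3043–3065.

Li, W., Li, Z., & Wang, Q. (2026). On eigenvector statistics of large-dimensional sample covariance matrices with applications. *arXiv:2610.12928*.

Lin, Z., & Pan, G. (2024). Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. *arXiv:2404.18173*.

Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Transactions on Information Theory*, *54*, 5113–5129.

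Silverstein, J. W., & Choi, S. I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis*, *54*, 295–309.

## APPENDIX A. AUXILIARY RESULTS

The positive constants $c,C$ may depend on $K$ and $\kappa$. We write $\xi\prec a$, or $\xi=O_\prec(a)$, if for every $\epsilon>0$ we have $|\xi|\le n^\epsilon a$ w.o.p., simultaneously over the indices involved. For polynomially bounded variables, Markov's inequality shows that such bounds pass to conditional expectations. By invariance, we may take $\Sigma$ diagonal.

Let $G(z)=(S-z)^{-1}$, $M(z)=(\omega/z)(\Sigma-\omega)^{-1}$ and $\eta=|\operatorname{Im}z|$. Equation (1) gives

$$n^{-1}\operatorname{tr}M=g+(1-p/n)/z,\qquad n^{-1}\operatorname{tr}\Sigma M=\omega/z-1.\tag{7}$$

**Lemma 1.** *(a) For bounded $z$, $\|\mathbb EG-M\|\le Cn^{-1}\eta^{-6}$. W.o.p., every eigenvalue of $S$ is within $n^{-1/5}$ of $\mathcal S\cup\{0\}$. If $|p/n-1|\ge1/K$, all positive eigenvalues exceed $c$ w.o.p.*

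*(b) Simultaneously for $\operatorname{Re}z\ge c$, $\rho(\operatorname{Re}z)\ge c$ and $0<\eta\le1$, we have $g_n-g\prec(n\eta)^{-1}$.*

The first two claims in (a) are Theorems 2.8 and 2.1 of Bandeira, Boedihardjo, and van Handel (2023), applied at $\sqrt z$ to the self-adjoint dilation of $Y/\sqrt n$. Their parameters satisfy $\sigma\le C$ and $\sigma_*\le v\le Cn^{-1/2}$, and the Dyson equation of the free model is (1). The third claim follows from Davidson and Szarek (2001, Theorem II.13).

Part (b) is the averaged local law of Alt, Erdős, and Krüger (2017) when $\eta\ge\eta_0=n^{-1+\epsilon}$. For smaller $\eta$, use
$$|g_n(x+\mathrm i\eta)-g_n(x+\mathrm i\eta_0)|\le(\eta_0/\eta)\operatorname{Im}g_n(x+\mathrm i\eta_0).$$
Part (b) is needed only for the estimator (5).

**Lemma 2.** *Consider a law on $\prod_jSO(N_j)$, $N_j\ge4$, with density proportional to $\exp\{-\sum_jV_j(O_j)\}$. Suppose that the second derivatives of $V_j$ along unit-speed geodesics of the Frobenius metric are at most $N_j/16$ in modulus. Then every $1$-Lipschitz $f$ satisfies*
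$$\mathbb P(|f-\mathbb Ef|>t)\le2\exp(-t^2\min_jN_j/32).$$

This is the Bakry–Émery criterion, since $SO(N)$ has Ricci curvature $(N-2)/4$ (Anderson, Guionnet, & Zeitouni, 2010, Section 4.4).

The next lemma is a simple variant of results of Chernozhukov, Chetverikov, and Kato (2017) and Fang and Koike (2021).

**Lemma 3.** *Let $T$ be a bounded random vector in $\mathbb R^d$. Suppose that, for all $a$ and all smooth $f$,*
$$\mathbb E[(T_a+e_a)f(T)]=\sum_b\mathbb E[\Gamma_{ab}\,\partial_bf(T)],\tag{8}$$
*where $\mathbb E\max_a|e_a|+\mathbb E\max_{a,b}|\Gamma_{ab}-\mathbb 1_{a=b}|\le\epsilon\le1$. Then $|\mathbb P(T\in R)-\mathbb P(Z\in R)|\le C\epsilon^{1/3}\log(2d)$ for every rectangle $R$.*

*Proof.* Let $R^\eta$ be $R$ with every face moved outward by $\eta$. Composing a cutoff with the soft maximum of the $2d$ constraints gives a smooth $f$ with
$$\mathbb 1_R\le f\le\mathbb 1_{R^\eta},\qquad\sum_a|\partial_af|\le C/\eta,\qquad\sum_{a,b}|\partial_a\partial_bf|\le C\log(2d)/\eta^2.$$
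Take $Z$ independent of everything else. By (8) and Gaussian integration by parts,
$$\frac d{dt}\mathbb Ef(\sqrt t\,T+\sqrt{1-t}\,Z)=\frac12\sum_{a,b}\mathbb E[(\Gamma_{ab}-\mathbb 1_{a=b})\partial_a\partial_bf]-\frac1{2\sqrt t}\sum_a\mathbb E[e_a\partial_af].$$
Nazarov's inequality states that $\mathbb P(Z\in R^\eta\setminus R)\le C\eta\sqrt{\log(2d)}$ (Chernozhukov et al., 2017, Lemma A.1). Integrating over $t$ and taking $\eta=\epsilon^{1/3}$ gives one inequality. Moving the faces inward gives the other. ∎

## APPENDIX B. PROOFS OF THEOREMS 1, 2, AND 3

*Proof of Theorem 1.* Lemma 9 below verifies (8) conditionally on a $\sigma$-field that contains $\Lambda$, with $\epsilon$ a fixed negative power of $n$. Apply Lemma 3 and take the conditional expectation given $\Lambda$. ∎

Throughout, $B=U^T\Sigma U$ and $Q=U^T\Sigma^{-1}U$.

### B.1 Deterministic quantities and global laws

For $x,s>0$, and for $\mu$ such that all arguments of the logarithms are positive, put
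$$\Phi(x,s,\mu)=\log s+\mu-\frac1n\sum_a\log(x/\tau_a+s\tau_a+\mu),$$
$$f_x(s)=\min_\mu\Phi(x,s,\mu),\qquad F(x)=\sup_sf_x(s).$$

**Lemma 4.** *There is $r_0>0$ such that the following hold for every $x_0\in\mathcal R_\kappa$.*

*(a) The functions $\delta,\psi,F$ extend analytically, with bound $C$, to $|z-x_0|<r_0$. For real $x$ in this disc, $F(x)$ is attained at a critical point of $\Phi(x,\cdot,\cdot)$ at which all arguments of the logarithms lie in $[c,C]$.*

*(b) For these $x$, $\rho=\sqrt{\beta_+}/(\pi x\delta)$ with $\beta=x\delta-(x+\psi)^2/4$. Either $\beta\ge c$ throughout or $|\beta'|\ge c$ throughout.*

*(c) For all $y_0\in\mathcal R_\kappa$, $c\le v(x_0,y_0)\le C$.*

*Proof.* Every $\kappa$-regular point is a limit of $\kappa/2$-regular points with $\rho>0$. We may therefore assume that $\rho(x_0)>0$.

Write $x+\mu\tau+s\tau^2=s(\tau-\omega_1)(\tau-\omega_2)$. The equations $\Phi_s=\Phi_\mu=0$ become
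$$\frac1n\sum_a\frac{\tau_a^2}{(\tau_a-\omega_1)(\tau_a-\omega_2)}=1,\qquad \frac1n\sum_a\frac{\tau_a}{(\tau_a-\omega_1)(\tau_a-\omega_2)}=\frac x{\omega_1\omega_2}.$$
Linear combinations show that $\omega_1,\omega_2$ are roots of (1) at $z=x$, counted with multiplicity.

If there are $p_0$ distinct $\tau_a$, then (1) has $p_0+1$ roots, with an odd number between any two consecutive poles. Positivity of the quadratic at the $\tau_a$ means that no pole separates a real pair $\omega_1,\omega_2$. Thus a real pair forces all roots to be real, and $\rho(x)=0$. A nonreal pair must be $\omega(x),\overline{\omega(x)}$, by uniqueness in $\mathbb C^+$ and because the right side of (1) is an open map.

By (3), $\Phi(x_0,\cdot,\cdot)$ therefore has exactly one critical point, namely $s_*=1/\delta$ and $\mu_*=-(x_0+\psi)/\delta$. With $y=|\tau-\omega|^{-2}$, the Hessian there is
$$\delta^2\begin{pmatrix}\langle\tau^2y\rangle-1&\langle\tau y\rangle\\ \langle\tau y\rangle&\langle y\rangle\end{pmatrix}.$$
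Using $1=\langle|\tau-\omega|^2y\rangle$, its determinant is $-\delta^4|\zeta|^2\le-c$. The implicit function theorem continues the critical point analytically to a disc of fixed radius. This continues $\delta$ and $\psi$, and the preceding paragraph gives the formula for $\rho$.

The function $\Phi$ is strictly convex in $\mu$ and tends to infinity at both ends of its range. So $f_{x_0}$ has the single critical point $s_*$. The Hessian shows that $f_x''\le-c$ for $(x,s)$ in a fixed neighborhood of $(x_0,s_*)$. For $s$ outside this neighborhood, $f_{x_0}(s)$ is thus below its maximum by a fixed amount. Shifting $\mu$ gives $|f_x-f_{x_0}|\le K|x-x_0|$. For small $r_0$, the continued critical point is therefore the global maximizer. This proves (a).

Differentiating (1) gives $1/\omega'=-2\mathrm i\zeta\operatorname{Im}\omega$. Hence, at $x_0$,
$$\beta'=\frac{\operatorname{Re}\zeta}{|\zeta|^2},\qquad \operatorname{Im}\zeta=\sqrt\beta\,\langle y\rangle,\qquad \psi'=\frac{\langle y\rangle-|\zeta|^2}{|\zeta|^2}.$$
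The first two identities give $\beta+|\beta'|\ge c$, which proves (b) after decreasing $r_0$.

The last numerator is the weighted variance of $(\tau-\omega)^{-1}$. The weights are at least $c/p$, so (A1) gives $\psi'\ge c$ near $x_0$. In $\mathbb C^+$, the first sum in (3) is less than one. Thus $|1-1/\omega'|<1$ and $\operatorname{Re}\omega'>1/2$. It follows that $2\operatorname{Re}\omega(x)-x$ is nondecreasing on $(0,\infty)$, with derivative at least one off $\mathcal S$. Together these facts give (c). ∎

**Lemma 5.** *There is an absolute constant $s_0$ with the following property. Let $\|\cdot\|_*$ be the $C^{s_0}$ norm. Simultaneously for smooth functions supported in a fixed compact subset of $(0,\infty)$,*
$$\Big|\sum_jf(\lambda_j)-n\!\int\! f\rho\Big|+\Big|\sum_jf(\lambda_j)B_{jj}-n\!\int\! f\delta\rho\Big|\prec\|f\|_*.\tag{9}$$
*If the supports of $f_1$ and $f_2$ are at distance at least $w$, then*
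$$\sum_{i,j}f_1(\lambda_i)f_2(\lambda_j)B_{ij}^2-n\!\iint\! f_1(x)f_2(y)v(x,y)\rho(x)\rho(y)\,dx\,dy\prec\frac{\|f_1\|_*\|f_2\|_*}w.\tag{10}$$

*Proof.* All exponents of $\eta$ in this proof are absolute constants. For $A\in\{I,\Sigma\}$, $\operatorname{tr}AG$ is $C\eta^{-2}$-Lipschitz in $X$. Gaussian concentration and Lemma 1(a) bound every $L^q$ norm of $\operatorname{tr}A(G-M)$ by $C_q\eta^{-6}$. Insert this bound in the Helffer–Sjöstrand formula
$$f(S)=\frac1\pi\int\bar\partial\tilde f(z)G(z)\,d^2z,\qquad |\bar\partial\tilde f|\le C\|f\|_*\eta^{s_0-1}.$$
The error is at most $\|f\|_*$ times a variable that does not depend on $f$ and has bounded moments. By Stokes' theorem, the main term is the integral of $f$ against the jump of $\operatorname{tr}AM/(2\pi\mathrm i)$ across the real axis. Now (7) gives (9).

Next let $G_j=G(z_j)$ and $H=G_1\Sigma G_2$, and let $\eta=\min_j|\operatorname{Im}z_j|$. Gaussian integration by parts in the columns of $Y$ gives
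$$\mathbb E\big[(1+n^{-1}\operatorname{tr}\Sigma G_1)\operatorname{tr}SH\big]=\mathbb E\big[(1-n^{-1}\operatorname{tr}SG_2)\operatorname{tr}\Sigma H\big]-n^{-1}\mathbb E\operatorname{tr}\Sigma(G_1SH^T+HSG_2).$$
The last term is $O(\eta^{-C})$. The two scalar factors equal $\omega_1/z_1$ and $z_2/\omega_2$, where $\omega_j=\omega(z_j)$, up to $O(n^{-1}\eta^{-6})$ in $L^1$. Also,
$$\operatorname{tr}SH=\frac{\operatorname{tr}\Sigma(z_1G_1-z_2G_2)}{z_1-z_2}.$$
Using concentration once more, we obtain in every $L^q$
$$\operatorname{tr}\Sigma G_1\Sigma G_2=n\,\frac{\omega_1\omega_2}{z_1z_2}\Big(\frac{\omega_1-\omega_2}{z_1-z_2}-1\Big)+O\Big(\frac{\eta^{-C}}{|z_1-z_2|}\Big).$$
(For equal arguments, the main term appears in Chen, Paul, Prentice, & Wang, 2011.) After division by $2\pi\mathrm i$, the jumps of $\omega/z$ and $\omega^2/z$ are $\delta\rho$ and $(x+\psi)\delta\rho$. The Helffer–Sjöstrand formula in both variables now gives (10). ∎

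### B.2 Concentration given the eigenvalues

Put $\theta=-F'$, which is Lipschitz near $\mathcal R_\kappa$. We first bound the deviations of one eigenvector. The argument combines a first-moment formula, as in Auffinger, Ben Arous, and Černý (2013), with a rank-one spherical integral, as in Guionnet and Maïda (2005).

**Lemma 6.** *For $x_0\in\mathcal R_\kappa$ and every fixed $t>0$,*
$$\mathbb P\big(\exists k:\ |\lambda_k-x_0|\le r_0/4,\ |Q_{kk}-\theta(\lambda_k)|\ge t\big)\le e^{-cnt^2+o(n)}.$$

*Proof.* **Step 1: the law of an eigenpair.** With respect to $dx$ and the uniform measure on the sphere, the intensity of the pairs $(\lambda_k,u_k)$ with $\lambda_k>0$ is proportional to
$$x^{(n-p-1)/2}\,q_x(u)\,\mathbb E|\det(S_u-x)|,\qquad q_x(u)=e^{-nx\,u^T\Sigma^{-1}u/2}(u^T\Sigma u)^{-(n-1)/2}.\tag{11}$$
Here $nS_u$ is a Wishart matrix on $u^\perp$ with $n-1$ degrees of freedom. Its precision matrix is the compression of $\Sigma^{-1}$ to $u^\perp$.

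For $\Sigma=I$, this follows by separating one eigenvalue in the Laguerre density. In general, multiply by the likelihood ratio, which is proportional to $\exp\{-\frac n2\operatorname{tr}(\Sigma^{-1}-I)S\}$. Then use that the compression has determinant $u^T\Sigma u/\det\Sigma$.

**Step 2: concentration under $q_x$.** Let $\mathcal Z(x)=\int q_x(u)\,du$. We claim that, for $|x-x_0|\le r_0/2$,
$$\log\mathcal Z(x)=nF(x)/2+c_{n,p}+O(\log n),\tag{12}$$
where $c_{n,p}$ does not depend on $x$. Write
$$(u^T\Sigma u)^{-(n-1)/2}\propto\int_0^\infty s^{(n-3)/2}e^{-ns\,u^T\Sigma u/2}\,ds.$$
For $D=x\Sigma^{-1}+s\Sigma+\mu I>0$, let $\xi\sim N(0,D^{-1})$ and $y=\xi^TD\xi/|\xi|^2$. The vector $\xi/|\xi|$ has density $(\det D)^{1/2}(u^TDu)^{-p/2}$. Up to a constant factor, the integrand of $\mathcal Z(x)$ at $s$ is therefore
$$s^{-3/2}e^{n\Phi(x,s,\mu)/2}\,\mathbb E\big[y^{p/2}e^{-ny/2}\big],$$
for any admissible $\mu$.

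For the upper bound, replace $y$ by the maximizer $p/n$ and minimize over $\mu$. The tails in $s$ are controlled by $f_x(s)\le\log s+1-s/K$.

For the lower bound, use the critical point of Lemma 4(a). There $\operatorname{tr}D^{-1}=n$ and $cI\le D\le CI$, so $y=p/n+O(n^{-1/2})$ with probability at least $1/2$. Changing $s$ by at most $1/n$ changes the integrand by a bounded factor. This proves (12).

Since $F''$ is bounded, Chernoff's inequality applied to $\mathcal Z(x+\epsilon)/\mathcal Z(x)$ shows that $|u^T\Sigma^{-1}u-\theta(x)|\ge t$ has probability at most $n^Ce^{-cnt^2}$ under $q_x/\mathcal Z(x)$.

**Step 3: the determinant.** Cover the range of $x$ by intervals $E=[x_1,x_1+\eta]$ with $\eta=1/\log n$. Put $\ell(y)=\log|y-x_1-\mathrm i\eta|$ and $e(y)=C\eta/|y-x_1-\mathrm i\eta|$. Then
$$\sup_{x\in E}\log|y-x|\le\ell(y)+e(y),\qquad \eta^{-1}\int_E\log|y-x|\,dx\ge\ell(y)-e(y).$$
Jensen's inequality gives
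$$\exp\{\mathbb E\operatorname{tr}(\ell-e)(S_u)\}\le\eta^{-1}\int_E\mathbb E|\det(S_u-x)|\,dx\le\mathbb E\exp\{\operatorname{tr}(\ell+e)(S_u)\}.$$
The last trace is $C/\eta$-Lipschitz in the underlying normal variables. It may thus be replaced by its mean at a cost of $O(\eta^{-2})$ in the exponent.

We can realize $S_u$ from $n-1$ columns of $(I-\Sigma uu^T/u^T\Sigma u)Y$. By interlacing, replacing $S_u$ by $S$ changes the expected traces by $O(\log n)$. Finally, (9) gives $\mathbb E\operatorname{tr}e(S)=o(n)$, because $\rho$ is bounded near $x_0$.

Hence, up to a factor $e^{o(n)}$, the integral of (11) over $E$ is proportional to $q_{x_1}(u)$. Its total mass is at most $p$. Step 2 and a union bound over $E$ finish the proof. ∎

We now group the eigenvalues. Let $w_0$ be a small constant. Cut each component of $\mathcal S$ that meets $\mathcal R_\kappa$ into intervals with lengths in $[w_0,2w_0]$. Keep those within $w_0$ of $\mathcal R_\kappa$, and extend them by $w_0$ across any edge of $\mathcal S$.

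By Lemma 4(b), the resulting intervals $E$ are disjoint and have mass $m_E=\int_E\rho\ge cw_0^{3/2}$. Call $J=\{j:\lambda_j\in E\}$ a *block*. The blocks cover $I_\kappa$, and (9) gives $|J|=nm_E+o(n)$ w.o.p.

Let $\mathcal G=\prod_JSO(J)$. Let $\mathcal F$ be generated by $\Lambda$ and the coset $U\mathcal G$, and write $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal F]$. The likelihood ratio in Step 1 shows that, given $\Lambda$, the matrix $U$ has Haar density proportional to $\exp(-\frac n2\operatorname{tr}\Lambda Q)$. Given $\mathcal F$, the rotations $O_J$ of the blocks are therefore independent, with densities proportional to
$$\exp\Big\{-\frac n2\operatorname{tr}\big(\Lambda_J^\circ O_J^TQ_J^\circ O_J\big)\Big\}.\tag{13}$$
Here $\Lambda_J^\circ=\Lambda_J-x_EI$ and $Q_J^\circ=Q_J-\theta(x_E)I$, where $x_E$ is the midpoint of $E$. The submatrix $Q_J$ is evaluated at a representative of the coset.

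**Lemma 7.** *If $w_0$ is small enough, then w.o.p. every $1$-Lipschitz function $f$ of $U$ satisfies*
$$\mathbb P(|f-\mathbb E'f|>t\mid\mathcal F)\le2e^{-cnt^2}\qquad\text{for all }t>0.$$

*Proof.* The constants in this proof do not depend on $w_0$. Fix a block and an index $k\in J$. The number $\Delta=\|Q_J^\circ\|$ is $\mathcal F$-measurable.

Any two values of the column $O_Je_k$ are related by a plane rotation $R$. The matrix $R^TQ_J^\circ R-Q_J^\circ$ has rank at most four and norm at most $2\Delta$. So replacing $O_J$ by $RO_J$ changes the exponent in (13) by at most $Cnw_0\Delta$. The density of $O_Je_k$ on the sphere is thus at least $e^{-Cnw_0\Delta}$.

On a cap of measure $e^{-C|J|}$ around an extreme eigenvector of $Q_J^\circ$, we have $|Q_{kk}-\theta(x_E)|\ge\Delta/2$. Lemma 6 therefore gives, for fixed $t>2Cw_0$,
$$\mathbb P\big(t\le\Delta\le2t,\ 2\le|J|\le2nm_E\big)\le\exp\big\{Cnm_E+Cnw_0t-cn(t/2-Cw_0)^2+o(n)\big\}.$$
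Since $w_0\le Cw_0^{1/4}\sqrt{m_E}$, this is exponentially small for $t\ge C_1\sqrt{m_E}$ with $C_1$ large. A union bound over finitely many dyadic $t$ gives $\Delta\le C_1\sqrt{m_E}$ w.o.p.

The second derivative of the exponent in (13) along a unit-speed geodesic is then at most
$$2n\|\Lambda_J^\circ\|\Delta\le Cnw_0\sqrt{m_E}\le Cw_0^{1/4}|J|$$
in modulus. For small $w_0$, Lemma 2 applies. ∎

Fix such a $w_0$. In the rest of the proof of Theorem 1, all indices belong to blocks.

Changing two signs within a block preserves (13). Hence the off-diagonal entries of $B$ and $Q$ have conditional mean zero. Let $A\in\{B,Q\}$, and let $W,W'$ be disjoint sets of consecutive indices. Lemma 7 and a net argument give
$$A_{kl}-\mathbb E'A_{kl}\prec n^{-1/2},\qquad \|A_{WW'}\|\prec\sqrt{(|W|+|W'|)/n}.\tag{14}$$

Next let $|a_m|\le1$ be $\mathcal F$-measurable weights supported on $W\setminus\{k,l\}$. Then
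$$\sum_ma_m\big(A_{mk}B_{ml}-\mathbb E'[A_{mk}B_{ml}]\big)\prec\frac{\sqrt{|W|}}n,\tag{15}$$
and the conditional means vanish for $k\ne l$ by sign symmetry. To prove (15), we may take $a_m\ge0$. The functions $\{\sum_ma_m(A_{mk}\pm B_{ml})^2\}^{1/2}$ are $C$-Lipschitz and of size $O_\prec(\sqrt{|W|/n})$. Apply Lemma 7 and subtract their squares.

### B.3 Means, variances, and the Stein identity

For $k\ne m$ in one block, let $D_{km}$ be the derivative along the rotation with $D_{km}u_k=u_m$ and $D_{km}u_m=-u_k$. Integration by parts on $\mathcal G$ gives
$$\mathbb E'[D_{km}f]=n(\lambda_k-\lambda_m)\,\mathbb E'[Q_{km}f].\tag{16}$$

Put $w=n^{-1/(10s_0+20)}$. A *window* is an interval $[jw,(j+1)w]$, $j\in\mathbb N$, contained in $\mathcal S$ and in one interval $E$. Fix a nonzero smooth function $\varphi_0:\mathbb R\to[0,1]$ supported in $[0,1]$. To a window we attach
$$\varphi(x)=\varphi_0(x/w-j),\qquad N=\sum_m\varphi(\lambda_m),\qquad \varpi_m=\varphi(\lambda_m)/N.$$
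Lemmas 1(a), 4(b) and 5 give the following facts w.o.p.

- Each window has $N\ge cnw^{3/2}$ and contains at most $CN$ eigenvalues.
- Windows at distance $O(w)$ from each other have comparable values of $N$.
- Any fixed number of windows can be chosen *near $k$*, meaning in the block of $k$ and at distance $O(w)$ from $\lambda_k$. They can be kept at distance at least $w$ from each other and from a bounded number of prescribed points and windows.

In particular,
$$w\sqrt{n/N}\le Cw^{1/4}.\tag{17}$$

**Lemma 8.** *For all $k\ne l$,*
$$\mathbb E'B_{kk}-\delta(\lambda_k)\prec n^{-4/5},\qquad n\,\mathbb E'B_{kl}^2-v(\lambda_k,\lambda_l)\prec w^{1/4}.$$

*Proof.* Regard $b_j=\mathbb E'B_{jj}$ as the value at $\lambda_j$ of a function $b$. For distinct indices in one block, its divided differences satisfy the exact identity
$$b[\lambda_{j_0},\dots,\lambda_{j_r}]=(-n)^r\,\mathbb E'\big[Q_{j_0j_1}Q_{j_1j_2}\cdots Q_{j_{r-1}j_r}B_{j_rj_0}\big].\tag{18}$$
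For $r=1$, this is (16) with $f=B_{j_0j_1}$. For the induction step, apply (16) with $D_{j_rj_{r+1}}$ to $Q_{j_0j_1}\cdots Q_{j_{r-1}j_r}B_{j_{r+1}j_0}$. The derivative is the cyclic product with last index $j_{r+1}$ minus the one with last index $j_r$.

Fix $r$ with $w^{r/4}\le1/n$. Choose $r$ windows near $k$, separated from each other and from $\lambda_k$. Newton's interpolation formula reads
$$b_k=\sum_{i=1}^rb_{j_i}\prod_{i'\ne i}\frac{\lambda_k-\lambda_{j_{i'}}}{\lambda_{j_i}-\lambda_{j_{i'}}}+b[\lambda_k,\lambda_{j_1},\dots,\lambda_{j_r}]\prod_{i=1}^r(\lambda_k-\lambda_{j_i}).$$
Average it over independent indices $j_i$ drawn with the weights $\varpi^{(i)}$ of the windows. By (18), the remainder becomes
$$(-n)^r\,\mathbb E'(QH_1QH_2\cdots QH_rB)_{kk},\qquad H_i=\operatorname{diag}\big(\varpi_m^{(i)}(\lambda_k-\lambda_m)\big).$$
Each factor $Q$ connects disjoint index sets, and $\|H_i\|\le Cw/N$. By (14) and (17), the remainder is $O_\prec((w\sqrt{n/N})^r)=O_\prec(1/n)$.

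The same formula for the analytic function $\delta$ has remainder $O(w^r)$. Subtracting the two formulas gives
$$b_k-\delta(\lambda_k)=\sum_{i=1}^r\frac1{N_i}\sum_mf_i(\lambda_m)\big(b_m-\delta(\lambda_m)\big)+O_\prec(1/n).$$
Here $f_i$ is $\varphi_i$ times the averaged Lagrange coefficient. It depends only on $\Lambda$, and $\|f_i\|_*\le Cw^{-s_0}$. By (9), the sum is $O_\prec(w^{-s_0}/N)=O_\prec(n^{-4/5})$.

For the variances, apply (16) with $D_{lm}$ to $B_{kl}B_{km}$, where $m\ne k,l$:
$$n\mathbb E'B_{km}^2-n\mathbb E'B_{kl}^2=n^2(\lambda_l-\lambda_m)\,\mathbb E'[B_{kl}Q_{ml}B_{mk}].$$
Average over $m$ in a window near $l$ that avoids $\lambda_k$ and $\lambda_l$. By (14), (15) and (17), the right side becomes
$$O_\prec\Big(n^2\cdot n^{-1/2}\cdot\frac w{n\sqrt N}\Big)=O_\prec(w^{1/4}).$$
Repeat this for the index $k$, using a window near $k$ that avoids $\lambda_k$ and is separated from the first. By (10), the resulting double average equals
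$$v(\lambda_k,\lambda_l)+O(w)+O_\prec(n^{-1}w^{-2s_0-4}).$$
The last error is $O_\prec(n^{-4/5})$. ∎

**Lemma 9.** *W.o.p., $T$ satisfies (8) under $\mathbb E'$, with*
$$\max_a|e_a|+\max_{a,b}|\Gamma_{ab}-\mathbb 1_{a=b}|\prec w^{1/4}.$$

*Proof.* By Lemma 4, all $\sigma_{kl}$ are of order $n^{-1/2}$. For a pair $(k,l)$, choose a window near $k$ that avoids $\lambda_k$ and $\lambda_l$. For $m$ in this window,
$$D_{km}B_{ml}=-B_{kl}+\mathbb 1_{k=l}B_{mm}.$$
Apply (16) to $B_{ml}f(T)$ and average over $m$. This gives (8) with
$$e_{kl}=\frac1{\sigma_{kl}}\sum_m\varpi_m\big\{n(\lambda_k-\lambda_m)Q_{mk}B_{ml}+\mathbb 1_{k=l}(\delta(\lambda_k)-B_{mm})\big\},$$
$$\Gamma_{kl,ij}=\frac1{\sigma_{kl}\sigma_{ij}}\sum_m\varpi_mB_{ml}\,D_{km}B_{ij}.$$

Taking $f=1$ and using Lemma 8 gives $\mathbb E'e_{kl}=-\mathbb E'T_{kl}\prec n^{-3/10}$. The function $\sum_m\varpi_mB_{mm}$ is $CN^{-1/2}$-Lipschitz. So Lemma 7, (15) and (17) give
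$$e_{kl}-\mathbb E'e_{kl}\prec w\sqrt{n/N}+N^{-1/2}\prec w^{1/4}.$$

In $\Gamma_{kl,ij}$, the at most two terms with $m\in\{i,j\}$ contribute $O_\prec(\sqrt n/N)$. The other terms vanish unless $\{i,j\}=\{k,l'\}$ for some $l'$. In that case,
$$D_{km}B_{ij}=(1+\mathbb 1_{k=l'})B_{ml'}.$$
By (15), their contribution is within $O_\prec(N^{-1/2})$ of its conditional mean. This mean is zero if $l'\ne l$. If $l'=l$, it is $1+O_\prec(w^{1/4})$ by Lemma 8. ∎

### B.4 The estimators and their optimality

*Proof of Theorem 2.* We show that $\hat I\subset I_{\kappa'}$ w.o.p. for some fixed $\kappa'$, and that
$$|\hat\delta-\delta|+|\hat\psi-\psi|\prec n^{-2/3}\quad\text{within distance }h\text{ of every }\lambda_i,\ i\in\hat I.\tag{19}$$
This suffices. Indeed, (19) implies $\hat\sigma_{ij}/\sigma_{ij}-1\prec n^{-1/3}$. All the estimates are functions of $\Lambda$. So Lemma 9 remains valid for $\hat T$, with $e$ and $\Gamma$ changed by $O_\prec(n^{-1/6})$, and Lemma 3 applies.

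*Case (a).* Let $z\in\mathbb C^+$ be bounded, and let $t<1$ be the first sum in (3). Differentiating (1) gives
$$\operatorname{Re}(1/\omega')\ge1-t+ct(\operatorname{Im}\omega)^2\ge c(\operatorname{Im}\omega)^2.$$
Hence $(\operatorname{Im}\omega)^3$ is Lipschitz on bounded sets. Lemma 1(a), Gaussian concentration and a net show that $\omega_n-\omega\prec1/n$ on bounded parts of the line $\operatorname{Im}z=1/\log n$. Therefore $\operatorname{Im}\omega(\lambda_i)\ge\kappa/2$ for all $i\in\hat I$ w.o.p., and these points are regular.

In (5), deform the segment of integration to the lower semicircle $|\xi|=\sqrt5$. There $|k(\xi)|\le C|\operatorname{Im}\xi|$, and $x/(1+h\xi)$ has imaginary part of order $h|\operatorname{Im}\xi|$. By Lemma 1(b), replacing $g_n$ by $g$ costs $O_\prec(1/(nh))$. Since $k$ is symmetric and $g$ is analytic near $x$, the resulting integral is $g(x)+O(h^2)$. This proves (19).

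*Case (b).* By Lemma 4, the components of $\mathcal S$ and the gaps between them have length at least $c$. Let $\gamma$ be the contour at distance $L^{-2}$ from $\mathcal S$. By Lemma 1(a), it encloses all positive eigenvalues w.o.p.

Apply (9) to $(x-z)^{-1}$ times a smooth cutoff around $\mathcal S$. This gives $g_n-g\prec1/n$ on $\gamma$. The poles at zero cancel, so the maximum principle extends the bound to the exterior of $\gamma$. Since $|g|\ge c$ on bounded sets, $\gamma$ also encloses all positive zeros of $g_n$.

Let $\|f\|=\max_{\mathcal S}|f|$. For real polynomials of degree at most $2L$, the inequalities of Bernstein and Markov, together with Lemma 4(b), give
$$\max_\gamma|f|\le C\|f\|,\qquad\int f^2\rho\ge cL^{-3}\|f\|^2.$$
Integration along $\gamma$ shows that, simultaneously for these $f$,
$$n^{-1}\sum_{\lambda_i>0}f(\lambda_i)=\int f\rho+O_\prec(\|f\|/n).$$
In particular, (6) has a unique solution w.o.p. In the same way, the right side of (6) equals $\int f\delta_j\rho+O_\prec(\|f\|/n)$, where $\delta_1=\delta$ and $\delta_2=(x+\psi)\delta$.

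By Lemma 4(a) and the Bernstein–Walsh theorem, there is a polynomial $\tilde P_j$ of degree at most $L$ within $Ce^{-cL}$ of $\delta_j$ on a fixed complex neighborhood of $\mathcal S$. The constants are uniform, because this neighborhood can be chosen among finitely many unions of grid squares.

Taking $f=P_j-\tilde P_j$ in (6) gives $L^{-3}\|f\|^2\prec\|f\|/n$. Hence $P_j-\delta_j\prec1/n$ inside $\gamma$, which proves (19). ∎

*Proof of Theorem 3.* (i) Let $O$ be Haar distributed and independent of $(Y,U)$. Given $O$, the data $OY$ have covariance matrix $O\Sigma O^T$ and eigenvector matrix $OU$. They produce the same matrix $B$.

The matrix $OU$ is independent of $(Y,U)$, and the law of $U^TY$ given $(\Lambda,U)$ depends only on $\Lambda$. So the law of $B$ given $(OY,OU)$ is its law given $\Lambda$.

Given $(OY,OU)$, coverage by the recentered box means that $\hat T$ lies in a translate of the original rectangle. A standard normal vector gives the centered translate the largest probability. By Theorem 2, the coverage averaged over $O$ is therefore at most $1-\alpha+o(1)$.

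(ii) Take $f(T)=T_{ii}$ in Lemma 9. Together with (14) and Lemma 8, this gives
$$\sum_{i\in\hat I}\operatorname{Var}(B_{ii}\mid\mathcal F)=V_n+o_P(1).$$
The function $\{\sum_{i\in\hat I}(d_i-B_{ii})^2\}^{1/2}$ is $C$-Lipschitz in $U$. By Lemma 7, it is within $O_\prec(n^{-1/2})$ of
$$\Big\{\sum_{i\in\hat I}(d_i-\mathbb E'B_{ii})^2+\sum_{i\in\hat I}\operatorname{Var}(B_{ii}\mid\mathcal F)\Big\}^{1/2}.$$
Since $V_n\le C$ w.o.p., the lower bound follows. For $d_i=\hat\delta(\lambda_i)$, the first sum is $O_\prec(n^{-1/3})$ by Lemma 8 and (19), which gives equality. ∎
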